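# Exact laws for the order of firing in threshold-crossing neurons with reversible input

Claude

*Autonomous unpublished manuscript*

## Abstract

We study neurons that fire when a shared, stationary input rises through a threshold. For Gaussian input, the neuron with the lower threshold is known to lead in the limits of short lag and of weak correlation. We replace these limits by exact statements, most of which need no Gaussian assumption. Let the common input be time-reversible and continuously differentiable, with a square-integrable derivative, and let the neurons receive independent, identically distributed, smooth Gaussian noise. Then in every window of lags centered at zero, spike pairs led by the lower threshold are at least as frequent as pairs led by the higher one. Within a regular class of non-Gaussian noises, this holds for all such inputs and almost all thresholds if and only if the noise density is log-concave. For jointly Gaussian inputs with an even cross-covariance, we obtain the asymmetry in closed form, and its sign, at every nondegenerate lag. For identical reversible inputs, we prove a stochastic ordering of entire spike trains, for any number of neurons. Finally, for integrate-and-fire neurons with identical inputs and a sufficiently small reset, we prove an exponentially weighted lead without assuming reversibility.

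## 1 Introduction

An asymmetric spike cross-correlation function shows that one neuron tends to fire before another. This ordering can carry information about a stimulus (Gollisch & Meister, 2008), and it sets the direction of timing-dependent plasticity (Bi & Poo, 1998). It is often attributed to a synapse or to a delay, so it is useful to know when common input alone must produce it.

Burak, Lewallen, and Sompolinsky (2009) showed that a difference in thresholds is enough. For neurons that fire at the upward crossings of a Gaussian potential, they wrote the cross-correlation function $c(t)$ as an integral and expanded it for short lags, long lags, and weak correlation. These expansions, together with numerical evaluation for one filter, showed a preference for the lower threshold to fire first. The weak-correlation result was obtained independently, and tested in cortical neurons, by Tchumatchenko et al. (2010).

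Later work improved the evaluation of crossing statistics for Gaussian potentials (see also Badel, 2011). Di Bernardino, León, and Tchumatchenko (2014) gave a series for $c(t)$ that goes beyond weak correlation, and evaluated it for heterogeneous pairs. Rawat et al. (2026) expressed the two-point function for a single threshold through Owen's $T$ function. For integrate-and-fire neurons, asymmetric correlations have been studied by linear response (Ostojic, Brunel, & Hakim, 2009), by simulation (Yim, Aertsen, & Rotter, 2013), and through the two-dimensional Fokker–Planck equation (Deniz & Rotter, 2017). To our knowledge, these works do not prove which neuron leads at general lags and correlation strengths, or for non-Gaussian potentials.

Here we show that, in the threshold-crossing model, the lead follows from the time-reversibility of the input. There are four results.

1. For smooth reversible input and identically distributed private noise, the lower threshold leads in every window if the noise density is log-concave. For positive, continuously differentiable densities this condition is also necessary (Theorem 1).
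2. For Gaussian potentials with an even cross-covariance, we determine $c(t)-c(-t)$ and its sign at every nondegenerate lag. For identical inputs whose covariance has a cubic singularity, we also sharpen the logarithmic short-lag estimate of Burak et al. to an asymptotic equivalence (Theorem 2).
3. For identical reversible inputs, we give an exact relation between the spike trains that follow and precede a spike, for any number of neurons (Theorem 3).
4. For integrate-and-fire neurons with identical stationary inputs, we evaluate an exponentially weighted asymmetry with an explicit error bound. If the input crosses the higher threshold, the asymmetry is positive for all small enough resets (Theorem 4).

Section 2 fixes the notation, and Secs. 3–6 present the four results with their precise assumptions. The first proof is given in the text, and the others in the appendices.

## 2 Formalism and assumptions

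Except in Sec. 6, neuron $i$ has a generating potential $g_i$ with continuously differentiable ($C^1$) paths. It fires whenever

$$g_i(t)=\theta_i,\qquad \dot g_i(t)>0 .$$

All processes are jointly stationary. Brackets denote expectation, $r_i$ is the firing rate, $x_+=\max(x,0)$, and $\delta=\theta_2-\theta_1$.

### Spike correlations

For a set $I$ of lags, let $C(I)$ be the mean number of pairs consisting of a spike of neuron 1 at $t_1\in[0,1)$ and a spike of neuron 2 at $t_2\in t_1+I$. The cross-correlation function $c$ is the density of $C$, where one exists. We write

$$N_+(T)=C\big((0,T]\big),\qquad N_-(T)=C\big([-T,0)\big). \tag{1}$$

These are the rates of pairs, separated by at most $T$, that are led by neuron 1 and by neuron 2, respectively.

We use the following elementary form of the mass-transport principle (cf. Mecke, 1975). Suppose that random pairs of times $(t_1,t_2)$ carry nonnegative weights, with a law that is invariant under common shifts. Then the mean total weight with $t_1\in[0,1)$ equals the mean total weight with $t_2\in[0,1)$. Indeed, both equal the sum over integers $k$ of the mean weight in $[0,1)\times[k,k+1)$.

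### Reversibility

A stationary process $g$ is *reversible* if $g(-\,\cdot)$ has the same law as $g$. Every scalar stationary Gaussian process is reversible. So is any instantaneous function of independent stationary Gaussian processes, such as an energy $x_1^2+x_2^2$ or a signal $x_1e^{x_2}$ with fluctuating contrast. Shot noise with a symmetric pulse is another example. Causally filtered non-Gaussian noise is typically not reversible (Weiss, 1975).

Some such assumption is needed. Let both neurons receive the same input of period 1, with uniformly random phase. Suppose it crosses each threshold upward once per period, reaching $\theta_2$ at a time $3/4$ after $\theta_1<\theta_2$. Then $N_+(1/2)=0$ and $N_-(1/2)=1$.

## 3 Partly overlapping inputs

We begin with potentials $g_i=g+\xi_i$, under the following assumption.

**(P)** The common input $g$ is reversible and $C^1$, with $\langle\dot g^2\rangle<\infty$. The noises $\xi_1,\xi_2$ are independent copies of a stationary $C^1$ process $\xi$, and are independent of $g$. The variable $\xi(0)$ has a bounded density $\phi$. The variable $\dot\xi(0)$ is integrable, symmetric, and independent of $\xi(0)$.

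The conditions on the noise hold for every stationary $C^1$ Gaussian process with positive variance. They also hold for a random constant offset with any bounded density.

Put

$$\phi_i(x)=\phi(\theta_i-x),\qquad \psi(v)=\big\langle (v+\dot\xi(0))_+\big\rangle .$$

Given $g$, the two neurons are independent, and Rice's formula gives them the rates $\phi_i(g)\psi(\dot g)$. Thus

$$c(t)=\big\langle \phi_1(g(0))\,\psi(\dot g(0))\;\phi_2(g(t))\,\psi(\dot g(t))\big\rangle . \tag{2}$$

We call $(\theta_1,\theta_2)$ *regular* if $C$ has the density (2). For Gaussian noise every pair is regular, and under (P) alone almost every pair is regular (Appendix A). Finally, let

$$D(x,y)=\phi_1(x)\phi_2(y)-\phi_2(x)\phi_1(y).$$

**Theorem 1.** *Assume (P).*

*(a) For every regular pair of thresholds and every $T>0$,*

$$N_+(T)-N_-(T)=\Big\langle \psi(\dot g(0))\int_{g(0)}^{g(T)}D(g(0),y)\,dy\Big\rangle . \tag{3}$$

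*(b) If $\phi$ is log-concave, then $N_+(T)\ge N_-(T)$ for every regular pair $\theta_1<\theta_2$ and every $T>0$. If $\xi(0)$ and $\dot\xi(0)$ are Gaussian with positive variances, the inequality is strict unless $g(T)=g(0)$ almost surely.*

*(c) Suppose that $\phi$ is positive and $C^1$, but not log-concave. Then there are a sinusoidal input with random phase, and a nonempty open set of pairs $\theta_1<\theta_2$, such that $N_+(T)<N_-(T)$ for every regular pair in this set and every $T>0$ shorter than the period.*

*Proof.* (a) The function $\phi$ is bounded and $0\le\psi(v)\le|v|+\langle|\dot\xi|\rangle$. Hence all the averages below converge absolutely, with bounds uniform in $t$. By (2) and stationarity,

$$c(t)-c(-t)=\big\langle\psi(\dot g(0))\,\psi(\dot g(t))\,D(g(0),g(t))\big\rangle .$$

The symmetry of $\dot\xi(0)$ gives $\psi(v)=v+\psi(-v)$. Applying this to the second factor yields

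$$\begin{aligned}c(t)-c(-t)={}&\big\langle\psi(\dot g(0))\,D(g(0),g(t))\,\dot g(t)\big\rangle\\&+\big\langle\psi(\dot g(0))\,\psi(-\dot g(t))\,D(g(0),g(t))\big\rangle .\end{aligned}\tag{4}$$

Reflection of time about $t/2$ preserves the law of $g$. It exchanges $g(0)$ with $g(t)$, and $\dot g(0)$ with $-\dot g(t)$. In the second term of (4), it therefore preserves the product of the two factors $\psi$ and changes the sign of $D$. That term vanishes. Integrating the first term over $0<t<T$, with the substitution $y=g(t)$, gives (3).

(b) We use the classical link between log-concavity and total positivity (Karlin, 1968). For $x<y$,

$$D(x,y)=\phi(\theta_1-x)\phi(\theta_2-y)-\phi(\theta_2-x)\phi(\theta_1-y).$$

The arguments in the first product lie strictly between those in the second, and have the same sum. Concavity of $\log\phi$ gives $D(x,y)\ge0$. Since $D$ is antisymmetric, the oriented integral in (3) is nonnegative on every path, whichever of $g(0)$ and $g(T)$ is larger.

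In the Gaussian case $\log\phi$ is strictly concave and $\psi>0$. The quantity averaged in (3) is then positive whenever $g(T)\ne g(0)$.

(c) The continuous function $h=(\log\phi)'$ satisfies $h(a)<h(b)$ for some $a<b$. Hence there is an $\varepsilon>0$ such that $h(\theta_1-x)<h(\theta_2-x)$ for $|x|\le\varepsilon$ and all $(\theta_1,\theta_2)$ near $(a,b)$. The ratio $\phi_2/\phi_1$ is then strictly decreasing on $[-\varepsilon,\varepsilon]$, so $D(x,y)<0$ for $x<y$ in this interval.

Take $g(t)=\varepsilon\cos(t+\beta)$, with $\beta$ uniform on $[0,2\pi)$. For $0<T<2\pi$ we have $g(T)\ne g(0)$ almost surely, so the integral in (3) is almost surely negative. Its weight satisfies $\psi(\dot g(0))\ge\dot g(0)_+$ by Jensen's inequality, and is therefore positive with probability at least $1/2$. ∎

Theorem 1 places no restriction on the shape of the input's correlation function, or on the strength of the noise. Part (c) shows that the shape of the noise density does matter. With Cauchy noise, for example, the neuron with the higher threshold can lead.

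Part (b) also applies to weighted windows. A nonnegative, nonincreasing, integrable weight $k$ on $(0,\infty)$ is a superposition of indicators of intervals $(0,T]$. Therefore

$$\int_0^\infty k(t)\,[c(t)-c(-t)]\,dt\ge0 .$$

## 4 Spike correlations at a single lag

For Gaussian potentials the comparison can be made lag by lag, and the two neurons need not have the same statistics.

**(G)** The potentials $g_1,g_2$ are jointly Gaussian and $C^1$, with zero mean and unit variance. The cross-covariance $\rho(t)=\langle g_1(0)g_2(t)\rangle$ is even.

Unit variance only fixes the units of the thresholds. We write $\omega_i^2=\langle\dot g_i^2\rangle$, and call a lag $t$ *nondegenerate* if $(g_1(0),\dot g_1(0),g_2(t),\dot g_2(t))$ has an invertible covariance matrix.

On the open set of nondegenerate lags, the two-point Rice formula states that

$$c(t)=p\;\big\langle \dot g_1(0)_+\,\dot g_2(t)_+\;\big|\;g_1(0)=\theta_1,\ g_2(t)=\theta_2\big\rangle , \tag{5}$$

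where $p$ is the joint density of $(g_1(0),g_2(t))$ at $(\theta_1,\theta_2)$ (Azaïs & Wschebor, 2009, Chap. 6; Burak et al., 2009). Under this conditioning the two derivatives are Gaussian, with means $\mu_i$, variances $s_i^2$, and correlation coefficient $\kappa$. Gaussian regression gives

$$\begin{gathered}\mu_1=-\frac{\rho'(\theta_2-\rho\theta_1)}{1-\rho^2},\qquad \mu_2=-\frac{\rho'(\rho\theta_2-\theta_1)}{1-\rho^2},\\ s_i^2=\omega_i^2-\frac{\rho'^2}{1-\rho^2},\qquad \kappa s_1s_2=-\rho''-\frac{\rho\rho'^2}{1-\rho^2},\end{gathered}\tag{6}$$

where $\rho,\rho',\rho''$ are evaluated at $t$. Let $x_i=\mu_i/s_i$. With $\Phi$ the standard normal distribution function, define

$$\Lambda(x)=2\Phi'(x)+x\,[2\Phi(x)-1],\qquad R(x)=(1+x^2)\Phi(x)+x\Phi'(x).$$

**Theorem 2.** *Assume (G), and let $t>0$ be nondegenerate.*

*(a) For all thresholds,*

$$c(t)-c(-t)=\frac{p\,s_1s_2}{2}\Big\{x_1\Lambda(x_2)+x_2\Lambda(x_1)+\kappa\big[\Lambda'(x_1)+\Lambda'(x_2)\big]\Big\}, \tag{7}$$

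*and*

$$\operatorname{sgn}[c(t)-c(-t)]=\operatorname{sgn}\Big\{-\rho'\,\big[(s_2+\rho s_1)\theta_2-(s_1+\rho s_2)\theta_1\big]\Big\}. \tag{8}$$

*(b) Suppose that $\omega_1=\omega_2=\omega$. Then the sign in (8) is that of $-\rho'(t)\,\delta$. Put*

$$m_\pm=\omega^2\mp\rho''-\frac{\rho'^2}{1\mp\rho},\qquad z=\frac{-\rho'\,\delta}{(1-\rho)\sqrt{2m_+}} . \tag{9}$$

*If $\rho'(t)<0$, the ratio $c(t)/c(-t)$ increases strictly with $\delta$ at fixed $\theta_1+\theta_2$, and for $\delta\ge0$*

$$\frac{c(t)}{c(-t)}\ge\frac{R(z)}{R(-z)} . \tag{10}$$

*(c) Suppose that $g_1=g_2$, that $\delta>0$, and that $\rho''(t)=-\omega^2+W_3t+o(t)$ as $t\downarrow0$, with $W_3>0$. Then all small $t>0$ are nondegenerate, and as $t\downarrow0$,*

$$c(t)\sim\frac{p\,\delta^2}{t^2},\qquad \frac{c(-t)}{c(t)}\sim\frac{4}{\sqrt3\,\pi}\,\frac{e^{-z^2/2}}{z^6},\qquad z^2\sim\frac{6\delta^2}{W_3t^3}. \tag{11}$$

The proof is in Appendix B.

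### Dependence on the filter

In the model of Burak et al., both neurons apply the same filter $f$ to a common white stimulus plus private white noise of equal, possibly zero, strength. Then $\omega_1=\omega_2$, and $\rho$ is a positive multiple of $w(t)=\int f(u)f(u+t)\,du$.

Every $t\neq0$ is nondegenerate in this model. Indeed, the common part has a spectral density, and a nonzero function $a+b\nu+(a'+b'\nu)e^{i\nu t}$ of the frequency $\nu$ cannot vanish on a set of positive measure. So for $\theta_1<\theta_2$, at every noise level,

$$\operatorname{sgn}[c(t)-c(-t)]=-\operatorname{sgn}w'(t)\qquad\text{for all }t>0. \tag{12}$$

For their double-exponential and alpha filters, $w'(t)$ is a negative multiple of $f(t)$. The lower threshold therefore leads strictly at every lag.

For an integrable filter with $\int f=0$, the function $w$ has zero integral and tends to zero, so it increases somewhere on $t>0$. At those lags the preference is reversed. By Theorems 1 and 3, these reversals never outweigh the lead accumulated at shorter lags.

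### Thresholds and firing rates

The asymmetry is sometimes described as a lead of the neuron with the higher rate (Tchumatchenko et al., 2010; Yim et al., 2013). Equation (8) shows that this depends on why the rates differ.

Take $\theta_1=\theta_2>0$ and $\omega_1>\omega_2$, as when neuron 1 has faster private noise of the same variance. Then $r_1>r_2$, since $r_i=\omega_ie^{-\theta_i^2/2}/2\pi$. The square bracket in (8) equals $(1-\rho)(s_2-s_1)\theta_1<0$. The neuron with the higher rate thus *lags* wherever $\rho'<0$.

### The limit $t\to0$

The first relation in (11) is due to Burak et al., as is the estimate $\log c(-t)\sim-3\delta^2/(W_3t^3)$. The second relation, with $z$ taken from (9), determines $c(-t)$ itself up to a factor that tends to one.

## 5 Spike trains and firing sequences

We now drop the Gaussian assumption and consider $n$ neurons with identical inputs and thresholds $\theta_1<\dots<\theta_n$.

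**(I)** The input $g$ is reversible. Almost surely, each set $S_j=\{t:g(t)\ge\theta_j\}$ is the union of a doubly infinite, locally finite sequence of disjoint compact intervals of positive length. The left endpoints are the spikes of neuron $j$, and $r_j<\infty$.

The condition on $S_j$ holds, for example, when $g$ is ergodic and $C^1$, has a bounded marginal density, and $0<r_j<\infty$. Tangencies are then excluded by Bulinskaya's lemma (Azaïs & Wschebor, 2009, Chap. 1).

Let $P_j$ be the law of the input as seen from a typical spike of neuron $j$, placed at time 0. This is the Palm distribution: the mean of $F$ under $P_j$ is $r_j^{-1}\langle\sum_uF(g(u+\cdot))\rangle$, where $u$ runs over the spikes of neuron $j$ in $[0,1)$.

Under $P_1$, for $j\ge2$ and $k\ge1$, we define:

- $t^+_{jk}$, the time until the $k$-th following spike of neuron $j$;
- $t^-_{jk}$, the time since its $k$-th preceding spike;
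- $h_{jk}$, the length of the interval of $S_j$ that begins at $t^+_{jk}$;
- $\ell$, the length of the gap in $S_1$ that ends at 0.

**Theorem 3.** *Assume (I).*

*(a) Under $P_1$, the following arrays have the same joint law:*

$$\big(t^-_{jk}\big)_{j,k}\ \overset{d}{=}\ \big(t^+_{jk}+h_{jk}+\ell\big)_{j,k}. \tag{13}$$

*(b) For every $T>0$, $N_+(T)\ge N_-(T)$. For all $T$ outside a countable set,*

$$N_+(T)=N_-(T)+r_1P_1[g(T)\ge\theta_2]+r_2P_2[g(T)<\theta_1]. \tag{14}$$

*(c) Consider $n$-tuples $(t_1,\dots,t_n)$ in which $t_j$ is a spike of neuron $j$. For every $T>0$, the rate of tuples with $t_1<\dots<t_n\le t_1+T$ is at least the rate of tuples with $t_1>\dots>t_n\ge t_1-T$.*

The rates in (b) and (c) are allowed to be infinite. The proof is in Appendix C.

Since $h_{jk}+\ell>0$, Eq. (13) couples the past and the future so that every future spike, of every neuron $j\ge2$, is closer than the corresponding past spike. It therefore orders the means of all increasing functionals of these times. For instance, the wait for the next spike of neuron 2 is stochastically shorter than the time since its last one.

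For ergodic input, the ergodic theorem shows that the last two terms of (14), averaged over $0<T<T_0$, converge as $T_0\to\infty$ to

$$r_1\Pr[g(0)\ge\theta_2]+r_2\Pr[g(0)<\theta_1].$$

The long-window excess thus depends only on the two rates and the one-time distribution of the input.

### Bursting events

The proof uses only the structure of the sets $S_j$ stated in (I), their joint stationarity and reversibility, and the fact that each lies in the interior of the previous one.

Fix $L>0$ and fill every gap shorter than $L$ in each set. Assume that the resulting intervals are still bounded. Stationarity and reversibility are preserved. So is nesting, because the closure of a gap of $S_j$ lies in a longer gap of $S_{j+1}$.

The left endpoints are now burst onsets: spikes preceded by a time of at least $L$ below threshold. Theorem 3 holds for these onsets, with the two events in (14) read as $T\in S_2$ and $T\notin S_1$. Burak et al. observed a similar ordering of onsets in simulations of neurons with a reset.

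## 6 Comparison with integrate-and-fire neurons

A reset destroys the symmetry between upward and downward crossings on which the preceding proofs rest. In simulations of bursting integrate-and-fire neurons, Burak et al. found the asymmetry to be largely masked. We show that a definite fraction of it survives as the reset tends to zero and the bursts become arbitrarily dense.

We use the variable-threshold model of Keat et al. (2001), without noise, and measure time in units of the recovery time. Both neurons receive the input $g$. Neuron $i$, with spike times $t^i_k$, has the potential $g-a_i$, where

$$a_i(t)=B\sum_{t^i_k\le t}e^{-(t-t^i_k)} .$$

This potential never exceeds $\theta_i$. At each spike it has reached $\theta_i$, and drops by $B>0$. When $g$ is an input current filtered by a membrane with unit time constant, this is exactly the leaky integrate-and-fire model with reset potential $\theta_i-B$.

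**(R)** The input $g$ has continuous paths and $\langle\max_{[0,1]}g^2\rangle<\infty$. The input and the two spike trains are jointly stationary, and $\delta>0$.

The input need not be Gaussian, differentiable, or reversible. In particular, it may be the Ornstein–Uhlenbeck process produced by a white-noise current.

Define the weighted pair rates

$$M_+=\int_{(0,\infty)}e^{-t}\,C(dt),\qquad M_-=\int_{(-\infty,0)}e^{t}\,C(dt),\qquad M_0=C(\{0\}).$$

We compare them with quantities that do not depend on $B$:

$$E_i(t)=\sup_{s\le t}\,e^{-(t-s)}\,[g(s)-\theta_i]_+,\qquad Q=\big\langle E_2\,(\delta+E_2-E_1)\big\rangle .$$

**Theorem 4.** *Assume (R). For every $B>0$,*

$$-3B\big(\langle E_2\rangle+B\big)\ \le\ B^2(M_+-M_-)-2Q\ \le\ 3B\big(\langle E_2\rangle+B\big)+2B\delta . \tag{15}$$

*Suppose also that $\Pr[g(s)>\theta_2>g(0)]>0$ for some $s<0$. Then $Q>0$, and $M_+>M_-$ whenever $3B(\langle E_2\rangle+B)<2Q$. Moreover,*

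$$\lim_{B\to0}\frac{M_+-M_-}{M_++M_-+M_0}=\frac{Q}{\langle E_1E_2\rangle}>0. \tag{16}$$

The proof is in Appendix D. The limit (16) is at most $\delta\langle E_2\rangle/\langle E_2^2\rangle$, so it is small for nearby thresholds. This agrees qualitatively with the masking seen in the simulations.

## 7 Summary

The lead of the lower threshold, found by Burak et al. for Gaussian input, is a consequence of time-reversibility. With identical inputs it holds for entire spike trains and for sequences of any length. With identically distributed private noise satisfying (P), it holds in every window if the noise density is log-concave, and it can fail otherwise. For Gaussian potentials with equal statistics and an even cross-covariance, its sign at each nondegenerate lag is set by the slope of that covariance.

Two limitations remain. The results without a reset do not cover irreversible inputs such as causal shot noise, and the example in Sec. 2 shows that an extension would need further assumptions. The result with a reset allows irreversible input, but it concerns one exponential weight, and establishes the lead only for identical inputs and small resets.

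## Appendix A: Conditional firing rates

Let $\nu_i(\theta,I)$ be the number of times $t\in I$ with $g_i(t)=\theta$ and $\dot g_i(t)>0$. To establish (2) it suffices to show that

$$\big\langle\nu_1(\theta_1,I_1)\,\nu_2(\theta_2,I_2)\big\rangle=\int_{I_1}\!\int_{I_2}\Big\langle\prod_{i=1}^2\phi_i(g(t_i))\,\psi(\dot g(t_i))\Big\rangle\,dt_2\,dt_1 \tag{17}$$

for all bounded intervals with rational endpoints. These rectangles determine a locally finite measure on the plane.

Rice's formula states that a Gaussian process $X$ with $C^1$ paths and nondegenerate marginals has on average

$$\int_Ip_{X(t)}(\theta)\,\big\langle\dot X(t)_+\mid X(t)=\theta\big\rangle\,dt$$

upcrossings of any level $\theta$ in $I$ (Rice, 1945; Azaïs & Wschebor, 2009, Chap. 3). For Gaussian noise, apply it to $g+\xi_i$ conditionally on $g$. The integrand is $\phi_i(g(t))\psi(\dot g(t))$. Conditional independence of the two neurons gives (17) for all thresholds.

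For general noise, the area formula gives, on every path and for every Borel function $\eta_i\ge0$,

$$\int\eta_i(\theta)\,\nu_i(\theta,I_i)\,d\theta=\int_{I_i}\eta_i(g_i(t))\,\dot g_i(t)_+\,dt .$$

Multiply the identities for $i=1,2$, and average first over the noises and then over $g$. This gives (17) integrated against $\eta_1(\theta_1)\eta_2(\theta_2)$. Hence (17) holds for almost every pair of thresholds. There are only countably many pairs of intervals, so one exceptional null set serves for all of them.

## Appendix B: Gaussian spike correlations

### The sign and the closed form

Let $Z_1,Z_2$ be standard normal variables with correlation $\kappa\in(-1,1)$. Put $X_i=x_i+Z_i$ and

$$J(x_1,x_2)=\big\langle (X_1)_+(X_2)_+\big\rangle .$$

Replacing $t$ by $-t$ changes the sign of $\rho'$ and preserves $\rho$ and $\rho''$. By (5) and (6),

$$c(\pm t)=p\,s_1s_2\,J(\pm x_1,\pm x_2).$$

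The function $J$ is symmetric. It is strictly increasing in each argument, since $(Z_1,Z_2)$ has full support. Now $J(-x_1,-x_2)=J(-x_2,-x_1)$, and

$$(x_1,x_2)=(-x_2,-x_1)+(x_1+x_2)\,(1,1).$$

So $c(t)-c(-t)$ has the sign of $x_1+x_2$, which is the sign of $s_2\mu_1+s_1\mu_2$. Substituting (6) gives (8).

For real $a,b$ we have $a_+b_+-(-a)_+(-b)_+=\frac12(a|b|+|a|b)$. Therefore

$$J(x_1,x_2)-J(-x_1,-x_2)=\tfrac12\big\langle X_1|X_2|+|X_1|X_2\big\rangle .$$

Also $\langle|X_i|\rangle=\Lambda(x_i)$ and $\langle\operatorname{sgn}X_i\rangle=\Lambda'(x_i)$. Gaussian integration by parts gives

$$\langle X_1|X_2|\rangle=x_1\Lambda(x_2)+\kappa\Lambda'(x_2).$$

The same holds with the indices exchanged, which proves (7).

### The case $\omega_1=\omega_2$

Here $s_1=s_2$, and the square bracket in (8) equals $s_1(1+\rho)\delta$. This gives the first assertion of (b).

Let $q_1,q_2$ be the conditioned derivatives at lag $t$. As in Burak et al., we pass to their sum and difference,

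$$U=\frac{q_1+q_2}{\sqrt{2m_+}},\qquad V=\frac{q_1-q_2}{\sqrt{2m_+}} .$$

By (6), these are independent Gaussian variables. The variable $U$ has mean $z$ and variance 1, while

$$\langle V\rangle=\frac{-\rho'(\theta_1+\theta_2)}{(1+\rho)\sqrt{2m_+}},\qquad \operatorname{Var}V=\frac{m_-}{m_+}. \tag{18}$$

The product $(q_1)_+(q_2)_+$ equals $\frac12m_+(U^2-V^2)_+$ when $U>0$, and vanishes otherwise. Writing $G(v)=\langle(v^2-V^2)_+\rangle$, we obtain

$$c(\pm t)=\frac{p\,m_+}{2}\int_0^\infty G(v)\,\Phi'(v\mp z)\,dv . \tag{19}$$

It follows that

$$\frac{c(t)}{c(-t)}=\frac{\int_0^\infty G(v)\,e^{-v^2/2+zv}\,dv}{\int_0^\infty G(v)\,e^{-v^2/2-zv}\,dv}.$$

This ratio increases strictly with $z$. By (18), $G$ depends on the thresholds only through their sum. This proves the monotonicity in $\delta$.

Next, $R(z)=\int_0^\infty v^2\Phi'(v-z)\,dv$, so $\pi_\pm(v)=v^2\Phi'(v\mp z)/R(\pm z)$ are probability densities on $v>0$. For $z\ge0$ the ratio $\pi_+/\pi_-\propto e^{2zv}$ is nondecreasing. So is $G(v)/v^2=\langle(1-V^2/v^2)_+\rangle$. Two nondecreasing functions have nonnegative covariance under $\pi_-$. Hence the mean of $G(v)/v^2$ under $\pi_+$ is at least its mean under $\pi_-$. By (19), this is (10).

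### The limit $t\to0$

For identical inputs, $\rho(0)=1$ and $\rho'(0)=0$. Integrating the assumed expansion gives

$$\rho'=-\omega^2t+\tfrac12W_3t^2+o(t^2),\qquad 1-\rho=\tfrac12\omega^2t^2-\tfrac16W_3t^3+o(t^3).$$

Thus $\rho'^2/(1-\rho)=2\omega^2-\frac43W_3t+o(t)$, and

$$m_+\sim\tfrac13W_3t,\qquad m_-\sim W_3t,\qquad z^2\sim\frac{6\delta^2}{W_3t^3},\qquad z\to+\infty .$$

The numbers $m_\pm$ are the eigenvalues of the conditional covariance of the derivatives. They are positive and $|\rho|<1$ for small $t>0$, so these lags are nondegenerate.

By (18), $\langle V\rangle\to0$ and $\operatorname{Var}V\to3$. The density $p_V$ of $V$ therefore converges uniformly to a bounded continuous function, whose value at zero is $1/\sqrt{6\pi}$.

Since $v^2-\langle V^2\rangle\le G(v)\le v^2$, the integral in (19) for $c(t)$ is asymptotic to $z^2$. This gives $c(t)\sim p\,m_+z^2/2\sim p\,\delta^2/t^2$.

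For $c(-t)$, use $G(v)=v^3\int_{-1}^1(1-u^2)\,p_V(uv)\,du$ and substitute $v=y/z$. The integral in (19) becomes

$$\frac{\Phi'(z)}{z^4}\int_0^\infty y^3e^{-y-y^2/(2z^2)}\int_{-1}^1(1-u^2)\,p_V(uy/z)\,du\,dy .$$

By dominated convergence, the double integral tends to $6\cdot\frac43/\sqrt{6\pi}$. Hence

$$\frac{c(-t)}{c(t)}\sim\frac{8}{\sqrt{6\pi}}\,\frac{\Phi'(z)}{z^6}=\frac{4}{\sqrt3\,\pi}\,\frac{e^{-z^2/2}}{z^6}.$$

This completes the proof of Theorem 2. ∎

## Appendix C: Reversal of spike trains

By continuity, $S_{j+1}$ lies in the interior of $S_j$. In particular, the closure of a gap of $S_1$ meets none of $S_2,\dots,S_n$.

### Joint law of the spike times

Let $F\ge0$ be a measurable function of an array of times, and let $\langle\cdot\rangle_1$ denote the mean under $P_1$. The quantity $r_1\langle F(t^-)\rangle_1$ is the mean of a sum over the left endpoints of $S_1$ in a unit interval. Time reversal preserves the joint law of the sets, and exchanges left and right endpoints. Hence

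$$r_1\big\langle F(t^-)\big\rangle_1=\Big\langle\sum_{d\in[0,1)}F\big((d_{jk}-d)_{j,k}\big)\Big\rangle , \tag{20}$$

where $d$ runs over the right endpoints of $S_1$, and $d_{jk}$ is the $k$-th right endpoint of $S_j$ after $d$.

Pair $d$ with the next left endpoint $u$ of $S_1$. This pairing is a bijection that commutes with shifts. Since $[d,u]$ does not meet $S_j$, the point $d_{jk}$ ends the $k$-th interval of $S_j$ that begins after $u$. So, with all quantities measured from $u$,

$$d_{jk}-d=\ell+t^+_{jk}+h_{jk}.$$

By mass transport we may restrict $u$, instead of $d$, to $[0,1)$ in (20). The right-hand side is then $r_1\langle F(t^++h+\ell)\rangle_1$. This proves (13).

### Pairs

We omit the index $j=2$. By the definition of $P_1$ and by (13),

$$N_+(T)=r_1\sum_kP_1[t^+_k\le T],\qquad N_-(T)=r_1\sum_kP_1[t_k^++h_k+\ell\le T].$$

Consequently,

$$\begin{aligned}N_+(T)=N_-(T)&+r_1\sum_kP_1\big[t_k^+\le T<t_k^++h_k\big]\\&+r_1\sum_kP_1\big[t_k^++h_k\le T<t_k^++h_k+\ell\big].\end{aligned}\tag{21}$$

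This gives the inequality in (b).

Now exclude those $T$ that are an endpoint of $S_1$ or $S_2$ with positive probability under $P_1$ or $P_2$. There are countably many endpoints, and the law of each has countably many atoms, so the excluded set is countable. The first sum in (21) then equals $P_1[T\in S_2]$.

The last term of (21) is the rate of pairs consisting of a gap $(d,u)$ of $S_1$ and a right endpoint $d'>u$ of $S_2$, with $d'-T\in(d,u]$. The requirement $d'>u$ is automatic, since $d'>d$ and $[d,u]$ does not meet $S_2$. Each $d'$ belongs to at most one such pair. By mass transport, this term is the rate of right endpoints $d'$ of $S_2$ for which $d'-T$ lies in some interval $(d,u]$.

After time reversal, it is the rate of left endpoints $u'$ of $S_2$ for which $u'+T$ lies in some interval $[d,u)$. By the choice of $T$, this is $r_2P_2[T\notin S_1]$. This proves (14).

### Sequences

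By (13), the rate of the descending tuples in (c) is $r_1$ times the mean number of choices $(k_2,\dots,k_n)$ for which

$$d_2<\dots<d_n\le T-\ell,\qquad\text{where } u_j=t^+_{jk_j},\quad d_j=u_j+h_{jk_j}.$$

Consider such a choice. The point $d_j$ is on the boundary of $S_j$, so it does not belong to $[u_{j+1},d_{j+1}]\subset S_{j+1}$. Since $d_j<d_{j+1}$, we get $u_j<d_j<u_{j+1}$. Hence $0<u_2<\dots<u_n\le T$.

The same choice of indices therefore gives an ascending tuple, and distinct choices give distinct tuples. This completes the proof of Theorem 3. ∎

## Appendix D: Correlations in the integrate-and-fire model

The envelope $E_i$ is a discounted form of the reflection map of Skorokhod (1961). The difference $M_+-M_-$ is proportional to the rate at which the path $(a_1,a_2)$ sweeps signed area, a familiar measure of lead and lag (Baryshnikov & Schlafly, 2016). The argument below is guided by these two ideas, but uses no result from those works.

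### Comparison with the envelopes

We first show that

$$E_i\le a_i\le E_i+B,\qquad 0\le E_1-E_2\le\delta . \tag{22}$$

For $s\le t$,

$$a_i(t)\ge e^{-(t-s)}a_i(s)\ge e^{-(t-s)}[g(s)-\theta_i]_+ ,$$

so $a_i\ge E_i$. If $s$ is the last spike at or before $t$, then

$$a_i(t)=e^{-(t-s)}[g(s)-\theta_i+B]\le E_i(t)+B .$$

If there is no such spike, $a_i(t)=0$. The bounds on $E_1-E_2$ follow from $0\le[x-\theta_1]_+-[x-\theta_2]_+\le\delta$.

Also $E_i(0)\le\sum_{k\ge0}e^{-k}\max_{[-k-1,-k]}[g-\theta_i]_+$. By (R), $E_i$ and $a_i$ are square integrable.

### Balance equations

Write $\Sigma[X]$ for the mean of $\sum X(t^-)$, summed over the spikes $t$ of neuron 2 in a unit interval. By mass transport, $\Sigma[a_1]=BM_+$. The corresponding sum of $a_2(t^-)$ over the spikes of neuron 1 has mean $BM_-$.

Each of $a_2$, $a_2^2$ and $a_1a_2$ is stationary and integrable, decays exponentially between spikes, and jumps upward at spikes. Equating the mean decay to the mean sum of the jumps gives

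$$\begin{gathered}\langle a_2\rangle=Br_2,\qquad 2\langle a_2^2\rangle=2B\,\Sigma[a_2]+B^2r_2,\\ 2\langle a_1a_2\rangle=B^2(M_++M_-+M_0).\end{gathered}\tag{23}$$

In particular, all these terms are finite. Put

$$Y=\Sigma[a_1-a_2-\delta]=BM_+-\Sigma[a_2]-\delta r_2 .$$

Combining the equations (23) yields the exact identity

$$B^2(M_+-M_-)=2\big\langle a_2(\delta+a_2-a_1)\big\rangle+2BY-B^2(r_2-M_0). \tag{24}$$

### Error bounds

At a spike of neuron 2 we have $a_2(t^-)=g(t)-\theta_2$ and $a_1(t^-)\ge g(t)-\theta_1$. Equality holds in the second relation if neuron 1 fires at the same time. Each term in $Y$ is therefore nonnegative, and vanishes at simultaneous spikes. By (22), each term is at most $B$. Thus $0\le Y\le B(r_2-M_0)$, and

$$\big|2BY-B^2(r_2-M_0)\big|\le B^2r_2=B\langle a_2\rangle . \tag{25}$$

Next, let $y=\delta+E_2-E_1\in[0,\delta]$. Then

$$a_2(\delta+a_2-a_1)-E_2\,y=(a_2-E_2)\,y+a_2\big[(a_2-E_2)-(a_1-E_1)\big].$$

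By (22), this lies between $-Ba_2$ and $B\delta+Ba_2$. Average this bound, and combine it with (24), (25) and $\langle a_2\rangle\le\langle E_2\rangle+B$. This gives (15).

### Positivity of $Q$

The variable $E_2\,y$ is nonnegative. On the event $g(s)>\theta_2>g(0)$ we have $E_2(0)>0$, and by continuity $g<\theta_2$ on some interval $[-\eta,0]$ with $\eta>0$.

In the supremum defining $E_1(0)$, times in this interval contribute at most $\delta$. Earlier times contribute at most $E_2(0)+\delta e^{-\eta}$. Both bounds are smaller than $E_2(0)+\delta$, so $y(0)>0$ on this event. Hence $Q>0$.

Finally, (22) and (23) give $B^2(M_++M_-+M_0)\to2\langle E_1E_2\rangle>0$ as $B\to0$. Together with (15), this gives (16), and completes the proof of Theorem 4. ∎
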